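# Condition-Free Low-Rank Projections onto the Spectrahedron in Kronecker Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A variable metric method over the spectrahedron must minimize a convex quadratic over that set at every iteration. The known bounds for first-order solvers grow polynomially with the condition number of the metric or with the inverse tolerance, while interior point methods work with about $n^2/2$ unknowns. We show that both costs can be avoided for low-rank solutions when the metric is a sum of Kronecker products of positive semidefinite matrices, at most one of which has two different factors. For any $p$, our method returns a feasible matrix of rank $\tilde O(p)$ that is, up to a prescribed tolerance, at least as good as every feasible matrix of rank $p$. In exact real arithmetic, it takes $\tilde O(1)$ eigendecompositions and $\tilde O(\sqrt p)$ Newton steps in $\tilde O(np)$ variables. The hidden factors are polynomial in the number of Kronecker terms and in the logarithms of $n$ and of the inverse relative tolerance. They do not involve the condition number. The metric may be singular, and neither strict complementarity nor a growth condition is assumed. In particular, a least squares problem on the spectrahedron with a solution of bounded rank can be solved at the cost of polylogarithmically many matrix products and eigendecompositions.

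**Keywords:** Spectrahedron; inexact variable metric method; low-rank solution; semidefinite least squares; condition number.

## 1 Introduction

We study the problem

$$\min_{X\in C}\ q(X):=\frac12\langle X,BX\rangle+\langle G,X\rangle,\qquad C:=\{X\in\mathbb S^n:\ X\succeq0,\ \operatorname{tr}X=1\}, \tag{1}$$

where $G\in\mathbb S^n$ and $B$ is a self-adjoint positive semidefinite operator on the space $\mathbb S^n$ of symmetric matrices. For invertible $B$, this is a projection onto the spectrahedron $C$ in the norm $\|X\|_B:=\langle X,BX\rangle^{1/2}$. It is also the search direction subproblem of the inexact variable metric method [3, 11]. The choice $\|X\|_B=\|AX\|_F$ gives the least squares problem

$$\min_{X\in C}\ \frac12\|AX-Z\|_F^2. \tag{2}$$

Without the trace constraint, (2) is the positive semidefinite Procrustes problem [10, 18].

Birgin, Martínez and Raydan [3] accept a search direction if it achieves a fixed fraction of the optimal decrease in the subproblem. Gonçalves, Gonçalves and Menezes [11] replaced this rule by the test

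$$\langle\nabla q(X),X-Y\rangle\le\varepsilon,\qquad\forall\,Y\in C, \tag{3}$$

which needs one extreme eigenvalue. For (2), they solved the subproblems by the rank-$p$ Frank–Wolfe method of Allen-Zhu, Hazan, Hu and Li [1]. This worked for scalar metrics and for well-conditioned Newton metrics. On the test set containing ill-conditioned problems, they used the classical Frank–Wolfe method for the Newton subproblems, and it reached its iteration limit in every problem.

The available theory has the same limitation. If (1) has a solution of rank $p$, the method of [1] takes $O(\kappa_B\log(1/\varepsilon))$ iterations, where $\kappa_B$ is the condition number of $B$. The fast gradient method, applied to the Procrustes problem in [10], takes $O(\sqrt{\kappa_B}\log(1/\varepsilon))$ projections. The linear rates of more recent Frank–Wolfe variants [5, 7, 15] involve a strong convexity or growth constant. The rank guaranteed by the greedy and local search methods in [2] grows with a restricted condition number.

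Interior point methods [14, 17] avoid these constants. However, their standard bound is $O(\sqrt n\log(1/\varepsilon))$ Newton systems of order $n(n+1)/2$, and amortized implementations such as [12] still invert matrices of that order. Low rank has been used to precondition such systems under nondegeneracy assumptions [4].

Our aim is to exploit low rank with no dependence on conditioning. We do this for the Kronecker metrics of Definition 1, which include the Newton metric of (2) for every $A$. The main result, Theorem 4, matches the best feasible matrix of rank $p$, up to a prescribed tolerance, with $\tilde O(1)$ eigendecompositions and

$$\tilde O\big(p^{\,\omega+1/2}\,n^{\omega}\big)$$

further real arithmetic operations. Here $\omega$ is a matrix multiplication exponent, and $\tilde O$ hides a polynomial in the number of Kronecker terms and in the logarithms of $n$ and of the inverse relative tolerance. With classical matrix products, the bound for (2) is $\tilde O(p^{3.5}n^3)$, against $\tilde O(n^{6.5})$ for a standard interior point method. We know of no earlier bound of this type, even for $p=2$.

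The proof has two ingredients. First, outside a few rows and columns, the squared norm of a semidefinite matrix can be replaced by linear costs on a few pieces, each subject to a semidefinite upper bound. Second, if these bounds may be exceeded by a factor of two, the large block of every piece can be eliminated explicitly. What remains is a convex problem in $\tilde O(np)$ variables with barrier parameter $\tilde O(p)$.

Section 2 describes and analyzes the method. Section 3 applies it to criterion (3), to nonquadratic objectives and to three least squares problems. Section 4 discusses its limitations, and the appendix contains an interior point lemma.

## 2 The low-rank method and its convergence analysis

We write $\|\cdot\|$ for the spectral norm, $C_p$ for the set of matrices in $C$ of rank at most $p$, and $q_p:=\min_{C_p}q$. Computations are in exact real arithmetic. Symmetric eigendecompositions of order at most $n$ are primitive operations and are counted separately. We fix $\omega\in(2,3]$ such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations.

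**Definition 1.** *The operator $B$ is a Kronecker metric with $m\ge0$ symmetric terms if it is given by positive semidefinite matrices $D,E_0,\dots,E_m\in\mathbb S^n$ through*

$$\|X\|_B^2=\|DXE_0\|_F^2+\sum_{i=1}^m\|E_iXE_i\|_F^2 . \tag{4}$$

**Remark 1.** (i) Rectangular factors are covered, since $\|AXE\|_F=\|(A^TA)^{1/2}X(EE^T)^{1/2}\|_F$. Any factor may be singular.

(ii) A congruence cannot remove the conditioning of (2). Suppose that $\|EXE^T\|_F^2\le\|AX\|_F^2\le\chi\|EXE^T\|_F^2$ on $\mathbb S^n$. Let $x,y$ be orthonormal right singular vectors of $A$ for its extreme singular values $\sigma_1\ge\sigma_n>0$. Taking $X=xy^T+yx^T$, $xx^T$ and $yy^T$ gives
$$\sigma_1^2\le4\chi\|Ex\|^2\|Ey\|^2\le4\chi\sigma_1\sigma_n .$$
Hence $\chi\ge\sigma_1/(4\sigma_n)$. By contrast, minimizing $\|AXE-Z\|_F$ over all matrices of rank at most $p$, with no other constraint, reduces to singular value decompositions [6].

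We measure accuracy relative to

$$\Lambda:=\|G\|_F+\|D\|^2\|E_0\|^2+\Big\|\sum_{i=1}^mE_i^2\Big\|^2 ,$$

which we assume positive. After dividing $q$ by $\Lambda$ and balancing $D$ against $E_0$, we may suppose that

$$\|G\|_F\le1,\qquad \|D\|\le1,\qquad\|E_0\|\le1,\qquad \sum_{i=1}^mE_i^2\preceq I. \tag{5}$$

Then $\|X\|_B^2\le2\|X\|_F^2$ on $\mathbb S^n$. On $C$ we have $\|\nabla q\|_F\le3$ and $-1\le q\le2$. Given $1\le p\le n$ and $\delta\in(0,1)$, set

$$\ell:=\lceil\log_2(8n/\delta)\rceil,\quad \eta:=2^{-\ell},\quad J:=(\ell+1)^2,\quad \beta:=768(m+1)J,\quad s:=\min\{n,(m+1)p\}.$$

From now on, $\tilde O$ hides a fixed polynomial in $m+1$ and $\ell$.

We now construct a model of $q$ at a point $X\in C$. Let the orthonormal columns of $U_0\in\mathbb R^{n\times p}$ be $p$ leading right singular vectors of $DXE_0$. For $i\ge1$, define $U_i$ in the same way from $E_iXE_i$. Put

$$\Pi_i:=I-U_iU_i^T,\qquad N_i:=E_i\Pi_iE_i\quad(0\le i\le m),\qquad N:=\sum_{i=1}^mN_i .$$

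By (5), $N_0\preceq I$ and $N\preceq I$. For every $V\in\mathbb S^n$ we have $\|V\|_B^2=h(V)+\tau(V)^2$, where

$$
\begin{aligned}
h(V)&:=\|DVE_0U_0\|_F^2+\sum_{i=1}^m\Big(\|U_i^TE_iVE_iU_i\|_F^2+2\|\Pi_iE_iVE_iU_i\|_F^2\Big),\\
\tau(V)^2&:=\|DVE_0\Pi_0\|_F^2+\sum_{i=1}^m\|\Pi_iE_iVE_i\Pi_i\|_F^2 .
\end{aligned}
$$

Let $W:=[E_0U_0,\dots,E_mU_m]$ if $s<n$, and $W:=I$ otherwise. The convex quadratic $h(V)$ depends on $V$ only through the $n\times s$ matrix $VW$. The function $\tau$ is a seminorm. Applying the Eckart–Young theorem to each term of (4), and then the triangle inequality, we obtain

$$\tau(X)\le\|Y-X\|_B\quad\text{and}\quad\tau(Y)\le2\|Y-X\|_B,\qquad\forall\,Y\in C_p. \tag{6}$$

Let $j=(a,b)$ range over the $J$ pairs with $a,b\in\{1,2^{-1},\dots,2^{-\ell}\}$, and define

$$K_j:=\frac16\Big(I+\frac{N_0}{a}+\frac{N}{b}\Big),\qquad L_j:=aD^2+bN .$$

The variable of the model is a family $\mathbf V=(V_j)$ of symmetric matrices, whose sum we denote by $V$. The model is the convex quadratic

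$$\Phi(\mathbf V):=\langle\nabla q(X),V-X\rangle+\frac14h(V-X)+\frac1{64(m+1)}\sum_j\langle L_j,V_j\rangle . \tag{7}$$

**Definition 2.** *A family $\mathbf Y$ is a test family if $0\preceq Y_j\preceq K_j^{-1}$ and $\operatorname{rank}Y_j\le p$ for all $j$. A family $\mathbf V$ is a relaxed solution of the model if*

$$0\preceq V_j\preceq2K_j^{-1}\ \text{ for all }j,\qquad\operatorname{tr}V=1,$$

*and $\Phi(\mathbf V)\le\Phi(\mathbf Y)+2\eta$ for every test family whose sum has trace one.*

The method can now be stated.

> **Algorithm 1.** Given $p$ and $\delta$, normalize the data as in (5) and set $X_0=e_1e_1^T$.
>
> **For** $k=0,1,\dots,\beta\ell-1$ **do**
>
> 1. **(Model)** Form the model (7) at $X=X_k$.
> 2. **(Search direction)** Compute a relaxed solution $\mathbf V$ as in Proposition 3, and let $V$ be its sum.
> 3. **(Update)** Set $X_{k+1}=X_k+(V-X_k)/\beta$.
>
> **Return** $X_{\beta\ell}$.

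**Remark 2.** (i) Since $V\in C$, all iterates are feasible. (ii) The algorithm does not assume that (1) has a solution in $C_p$. (iii) The idea of averaging with a point that only competes against low-rank matrices is due to [1]. It was developed under the name of weak proximal oracle in [8, 9]. Our contribution is the construction of such a point for the metrics (4).

We first show that the linear costs in (7) can stand in for $\tau^2$.

**Proposition 1.** *The following statements hold.*

*(a) If $0\preceq V_j\preceq2K_j^{-1}$ for all $j$, then $\tau(V)^2\le12J\sum_j\langle L_j,V_j\rangle$.*

*(b) Every $Y\in C_p$ is the sum of a test family such that $\sum_j\langle L_j,Y_j\rangle\le2(m+1)\tau(Y)^2+2\eta$.*

*Proof.* For any matrix $F$ with $n$ rows,

$$\tau(FF^T)^2=\langle F^TD^2F,\,F^TN_0F\rangle+\sum_{i=1}^m\|F^TN_iF\|_F^2 . \tag{8}$$

The matrices $F^TN_iF$ are positive semidefinite, so their pairwise inner products are nonnegative. This and the Cauchy–Schwarz inequality give

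$$\sum_{i=1}^m\|F^TN_iF\|_F^2\le\|F^TNF\|_F^2\le m\sum_{i=1}^m\|F^TN_iF\|_F^2 . \tag{9}$$

(a) Fix $j=(a,b)$ and write $V_j=FF^T$. The upper bound on $V_j$ is equivalent to $F^TK_jF\preceq2I$. Hence $F^TN_0F\preceq12aI$ and $F^TNF\preceq12bI$. By (8) and (9),

$$\tau(V_j)^2\le12a\operatorname{tr}(F^TD^2F)+12b\operatorname{tr}(F^TNF)=12\langle L_j,V_j\rangle .$$

The claim follows from $\tau(V)^2\le J\sum_j\tau(V_j)^2$.

(b) Let $F:=Y^{1/2}$ and put $\Gamma_D:=FD^2F$, $\Gamma_0:=FN_0F$ and $\Gamma:=FNF$. These three matrices are positive semidefinite and have trace at most one. Partition $[0,1]$ into the intervals $I_a:=(a/2,a]$ for $a=1,2^{-1},\dots,2\eta$, together with $I_\eta:=[0,\eta]$.

Let $P_a$ be the spectral projector of $\Gamma_0$ for $I_a$. Within the range of $P_a$, let $P_{ab}$ be the spectral projector of $P_a\Gamma P_a$ for $I_b$. For $j=(a,b)$, set $Y_j:=FP_{ab}F$. These matrices are positive semidefinite, have rank at most $p$, and sum to $Y$. Moreover,

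$$P_{ab}FK_jFP_{ab}=\frac16P_{ab}\Big(Y+\frac{\Gamma_0}a+\frac\Gamma b\Big)P_{ab}\preceq\frac12I ,$$

so $Y_j\preceq K_j^{-1}$. The choice of intervals gives

$$\sum_aaP_a\preceq2\Gamma_0+\eta I,\qquad \sum_bbP_{ab}\preceq2P_a\Gamma P_a+\eta P_a .$$

Therefore

$$
\begin{aligned}
\sum_j\langle L_j,Y_j\rangle&=\sum_aa\langle\Gamma_D,P_a\rangle+\sum_{a,b}b\langle\Gamma,P_{ab}\rangle\\
&\le2\langle\Gamma_D,\Gamma_0\rangle+2\sum_a\|P_a\Gamma P_a\|_F^2+2\eta\\
&\le2\langle\Gamma_D,\Gamma_0\rangle+2\|\Gamma\|_F^2+2\eta .
\end{aligned}
$$

By (8) and (9), the last expression is at most $2(m+1)\tau(Y)^2+2\eta$. □

The next result bounds the progress of one iteration. When (1) has a solution in $C_p$, it says that the step satisfies the criterion of [3] with fraction $1/\beta$, up to an additive error.

**Proposition 2.** *For every iteration of Algorithm 1,*

$$q(X_{k+1})-q(X_k)\le\frac1\beta\big(q_p-q(X_k)+3\eta\big). \tag{10}$$

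*Proof.* Write $X=X_k$. Choose $Y\in C_p$ with $q(Y)=q_p$, and put $d:=\|Y-X\|_B$. Let $\mathbf Y$ be the test family of Proposition 1(b). We have $h(Y-X)\le d^2$, and $\tau(Y)\le2d$ by (6). Hence

$$\Phi(\mathbf Y)\le\langle\nabla q(X),Y-X\rangle+\frac38d^2+\eta . \tag{11}$$

For the relaxed solution $\mathbf V$, Proposition 1(a) and (6) give

$$
\begin{aligned}
\|V-X\|_B^2&\le h(V-X)+2\tau(V)^2+2\tau(X)^2\\
&\le h(V-X)+24J\sum_j\langle L_j,V_j\rangle+2d^2 .
\end{aligned}
$$

Note that $24J/(2\beta)=1/(64(m+1))$ and $\beta\ge8$. Using Definition 2 and (11), we find

$$
\begin{aligned}
\langle\nabla q(X),V-X\rangle+\frac1{2\beta}\|V-X\|_B^2&\le\Phi(\mathbf V)+\frac18d^2\\
&\le\langle\nabla q(X),Y-X\rangle+\frac12d^2+3\eta .
\end{aligned}
$$

Since $q$ is quadratic, the first expression equals $\beta(q(X_{k+1})-q(X))$ and the last equals $q_p-q(X)+3\eta$. □

It remains to carry out Step 2 without optimizing over full matrices.

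**Proposition 3.** *At any $X\in C$, a relaxed solution with $\operatorname{rank}V\le2J(s+p)$ can be computed with $O(m+\ell^3)$ eigendecompositions and $O(\ell^3\sqrt s)$ Newton steps in $O(Jns)$ variables. Apart from the eigendecompositions, the total work is $\tilde O(\sqrt s\,(ns)^\omega)$ operations.*

*Proof.* For $\nu\in\mathbb R$, let $\Phi_\nu(\mathbf V):=\Phi(\mathbf V)+\nu(\operatorname{tr}V-1)$. We first compute a family $\mathbf V^\nu$ with $0\preceq V^\nu_j\preceq2K_j^{-1}$ and $\operatorname{rank}V_j^\nu\le s+p$ such that

$$\Phi_\nu(\mathbf V^\nu)\le\Phi_\nu(\mathbf Y)+\eta\quad\text{for every test family }\mathbf Y. \tag{12}$$

We then adjust $\nu$ to enforce the trace constraint.

*(i) Elimination of the large blocks.* A QR factorization of $K_j^{-1/2}W$ yields an invertible $Q_j$ such that $Q_jQ_j^T=K_j^{-1}$ and the last $n-s$ rows of $Q_j^TW$ vanish. Write

$$V_j=Q_jT_jQ_j^T,\qquad T_j=\begin{pmatrix}S_j&H_j^T\\H_j&R_j\end{pmatrix},\qquad S_j\in\mathbb S^s .$$

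The blocks $H_j$ and $R_j$ are empty if $s=n$. The condition $0\preceq V_j\preceq K_j^{-1}$ becomes $0\preceq T_j\preceq I$. Since $V_jW$ does not depend on $R_j$,

$$\Phi_\nu=\psi(S,H)+\sum_j\langle\Sigma_j,R_j\rangle .$$

Here $\psi$ is a convex quadratic function of $(S,H)=(S_j,H_j)_j$, and $\Sigma_j$ is the lower right block of $Q_j^T\big(\nabla q(X)+L_j/(64(m+1))+\nu I\big)Q_j$.

Split $\Sigma_j=\Sigma_j^+-\Sigma_j^-$ into its positive and negative parts. Let $\gamma_j$ be the sum of the $p$ largest positive eigenvalues of $\Sigma_j^-$, or of all of them if there are fewer. Let $P_j$ be the orthogonal projector onto the span of corresponding eigenvectors. Then $\operatorname{rank}P_j\le p$ and $\langle\Sigma_j,P_j\rangle=-\gamma_j$. Consider the reduced problem

$$\inf\ \hat\Phi(S,H):=\psi(S,H)+\sum_j\langle\Sigma_j^+,H_jS_j^{-1}H_j^T\rangle\quad\text{s.t.}\quad S_j\succ S_j^2+H_j^TH_j\ \text{ for all }j. \tag{13}$$

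If $0\prec T_j\prec I$ for all $j$, then $T_j\succ T_j^2$, so $(S,H)$ is feasible in (13). The Schur complement also gives $R_j\succeq H_jS_j^{-1}H_j^T$. Hence

$$\inf\hat\Phi\le\psi(S,H)+\sum_j\langle\Sigma_j^+,R_j\rangle=\Phi_\nu+\sum_j\langle\Sigma_j^-,R_j\rangle .$$

By continuity, this holds whenever $0\preceq T_j\preceq I$. For a test family we have $0\preceq R_j\preceq I$ and $\operatorname{rank}R_j\le p$, so $\langle\Sigma_j^-,R_j\rangle\le\gamma_j$. Thus

$$\inf\hat\Phi-\sum_j\gamma_j\le\Phi_\nu(\mathbf Y)\quad\text{for every test family }\mathbf Y. \tag{14}$$

Now use Lemma 9 in the appendix to find a feasible point of (13) with $\hat\Phi(S,H)\le\inf\hat\Phi+\eta$. Define $\mathbf V^\nu$ through

$$T_j:=\begin{pmatrix}S_j\\H_j\end{pmatrix}S_j^{-1}\begin{pmatrix}S_j&H_j^T\end{pmatrix}+\begin{pmatrix}0&0\\0&P_j\end{pmatrix}. \tag{15}$$

The first summand is positive semidefinite, and its nonzero eigenvalues are those of $S_j^{-1/2}(S_j^2+H_j^TH_j)S_j^{-1/2}\prec I$. Therefore $0\preceq T_j\preceq2I$ and $\operatorname{rank}T_j\le s+p$. Since $\Sigma_j\preceq\Sigma_j^+$,

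$$\Phi_\nu(\mathbf V^\nu)\le\hat\Phi(S,H)-\sum_j\gamma_j .$$

Together with (14), this proves (12).

*(ii) The trace constraint.* We mix the outputs for two nearby multipliers, a standard device in Lagrangian approximation algorithms [13]. By (5), there is an explicit $\Omega_0=O(nJ^2)$ that bounds $|\Phi|$ on all families with $\|V_j\|\le12$. Since $K_j^{-1}\preceq6I$, this covers all test families and all $\mathbf V^\nu$. Put $\bar\nu:=2\Omega_0+1$ and $t(\nu):=\operatorname{tr}V^\nu$.

Applying (12) to the zero family gives $t(\bar\nu)\le1$. Since $K_{(1,1)}\preceq I/2$, the family with $Y_{(1,1)}=2e_1e_1^T$ and all other members zero is also a test family. Applying (12) to it gives $t(-\bar\nu)\ge1$.

Bisection therefore finds, in $O(\ell)$ steps, numbers $\nu_-<\nu_+$ with

$$\nu_+-\nu_-\le\eta,\qquad t(\nu_-)\ge1\ge t(\nu_+).$$

This requires neither monotonicity nor continuity of $t$. Choose $\lambda\in[0,1]$ so that the sum of $\mathbf V:=\lambda\mathbf V^{\nu_-}+(1-\lambda)\mathbf V^{\nu_+}$ has trace one. Then

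$$\zeta:=\lambda\big(t(\nu_-)-1\big)=(1-\lambda)\big(1-t(\nu_+)\big)\in[0,1].$$

For a test family with $\operatorname{tr}Y=1$, convexity and (12) give

$$\Phi(\mathbf V)\le\Phi(\mathbf Y)+\eta+(\nu_+-\nu_-)\zeta\le\Phi(\mathbf Y)+2\eta .$$

So $\mathbf V$ is a relaxed solution, and $\operatorname{rank}V\le2J(s+p)$.

*(iii) Cost.* The matrices $U_i$ and $Q_j$ require $m+1+J$ eigendecompositions, and each value of $\nu$ requires $J$ more. We have $\|Q_j\|^2\le6$ and $|\nu|\le\bar\nu$, and feasibility in (13) implies $\|S_j\|,\|H_j\|\le1$. Hence $\operatorname{tr}\Sigma_j^+$ and the values of $|\psi|$ on that feasible set are bounded by a fixed polynomial in $nJ$.

Lemma 9 then uses $O(\sqrt{Js}\,\ell)$ Newton steps for each of the $O(\ell)$ values of $\nu$, at $O((Jns)^\omega)$ operations per step. Each term of $h$ is the squared norm of an explicit linear map from $O(Jns)$ variables to at most $np\le ns$ values. Thus $\psi$ can be assembled in $O((m+1)(Jns)^\omega)$ operations, which also covers the QR factorizations and the remaining matrix products. □

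We can now prove the main result.

**Theorem 4.** *Let $B$ be a Kronecker metric with $m$ symmetric terms, $G\in\mathbb S^n$, $1\le p\le n$ and $\delta\in(0,1)$. Algorithm 1 returns $X\in C$ such that*

$$q(X)\le\min_{Y\in C_p}q(Y)+\delta\Lambda,\qquad \operatorname{rank}X=O\big((m+1)^2\ell^5p\big),$$

*where $\ell=\lceil\log_2(8n/\delta)\rceil$. It uses $O((m+1)^2\ell^6)$ eigendecompositions and $O((m+1)^{3/2}\ell^6\sqrt p)$ Newton steps in $O((m+1)\ell^2np)$ variables. Apart from the eigendecompositions, it performs $\tilde O(p^{\,\omega+1/2}n^\omega)$ real arithmetic operations. The constants do not depend on $B$ or $G$.*

*Proof.* We work under the normalization (5). Inequality (10) can be written as

$$q(X_{k+1})-q_p-3\eta\le\Big(1-\frac1\beta\Big)\big(q(X_k)-q_p-3\eta\big).$$

Since $q(X_0)-q_p\le3$, the output satisfies $q(X)-q_p\le3\eta+3e^{-\ell}\le6\eta\le\delta$. There are $\beta\ell=O((m+1)\ell^3)$ iterations. By Proposition 3, each one raises the rank by at most $2J(s+p)=O((m+1)\ell^2p)$. The same proposition gives the operation counts. □

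## 3 Applications

In Section 3.1 we use Algorithm 1 as the inner solver of the variable metric method. Sections 3.2 and 3.3 treat least squares problems. The costs stated there exclude the initial formation of Gram matrices such as $A^TA$ and $A^TZ$.

### 3.1 The inexact variable metric method

Criterion (3) lets us run the method without knowing the rank.

**Corollary 5.** *Let $B$ be a Kronecker metric, let $0<\varepsilon<\Lambda$, and let $p_*$ be the least rank of a solution of (1). Without knowledge of $p_*$, one can compute $X\in C$ of rank $\tilde O(p_*)$ satisfying (3), using $\tilde O(1)$ eigendecompositions and $\tilde O(p_*^{\,\omega+1/2}n^\omega)$ further operations. The hidden factors are polynomial in $m+1$ and $\log(2n\Lambda/\varepsilon)$.*

*Proof.* Put $\delta:=(\varepsilon/(3\Lambda))^2$ and run Algorithm 1 for $p=1,2,4,\dots$, capped at $n$. Stop when

$$\langle\nabla q(X),X\rangle-\lambda_{\min}(\nabla q(X))\le\varepsilon,$$

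which is (3). Once $p\ge p_*$, the output satisfies $q(X)\le\min_Cq+\delta\Lambda$. For $Y\in C$ we have $\|Y-X\|_B^2\le4\Lambda$, so

$$-\delta\Lambda\le q\big(X+\sqrt\delta(Y-X)\big)-q(X)\le\sqrt\delta\,\langle\nabla q(X),Y-X\rangle+2\delta\Lambda .$$

This gives (3). The procedure therefore stops with $p<2p_*$, and the claim follows by summing the bounds of Theorem 4. □

The outer method only needs the comparison with $C_p$. The exact solutions of its subproblems may have any rank.

**Corollary 6.** *Let $f$ be differentiable on a neighborhood of $C$, and let $\chi\ge1$, $\varepsilon>0$ and $X_0\in C$. Assume that at each iterate $X_k$ a Kronecker metric $B_k$ is available such that*

$$\frac12\|Y-X_k\|_{B_k}^2\le f(Y)-f(X_k)-\langle\nabla f(X_k),Y-X_k\rangle\le\frac\chi2\|Y-X_k\|_{B_k}^2,\qquad\forall\,Y\in C. \tag{16}$$

*Let $\tilde Y_k$ be the output of Algorithm 1 for $B=B_k$ and $G=\nabla f(X_k)-B_kX_k$, with $\delta\Lambda\le\varepsilon$. Set $X_{k+1}=X_k+(\tilde Y_k-X_k)/\chi$. Then, with $f_p:=\min_{C_p}f$,*

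$$f(X_k)-f_p\le\Big(1-\frac1\chi\Big)^k\big(f(X_0)-f_p\big)+\varepsilon .$$

*Proof.* Put $\varphi_k(Y):=\langle\nabla f(X_k),Y-X_k\rangle+\frac12\|Y-X_k\|_{B_k}^2$. The upper bound in (16), Theorem 4 and the lower bound in (16) give, in that order,

$$\chi\big(f(X_{k+1})-f(X_k)\big)\le\varphi_k(\tilde Y_k)\le\min_{C_p}\varphi_k+\varepsilon\le f_p-f(X_k)+\varepsilon .$$

The claim follows by induction. □

This is the rate of [1], with the condition number measured in the metrics $B_k$. For instance, (16) holds for $f(X)=g(AXE)+\langle G_0,X\rangle$ with $\|X\|_{B_k}=\|AXE\|_F$, whenever $g$ is $1$-strongly convex and $\chi$-smooth. The contraction factor is then independent of $A$ and $E$.

### 3.2 Least squares on the spectrahedron and on the nuclear norm ball

**Corollary 7.** *Let $A$, $E$ and $Z$ be arbitrary matrices of compatible sizes. Consider the minimization of $\frac12\|AXE-Z\|_F^2$ over either*

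*(a) the spectrahedron $C$, or*

*(b) the nuclear norm ball $\{X\in\mathbb R^{n_1\times n_2}:\|X\|_*\le1\}$, with $n:=n_1+n_2$.*

*If there is a solution of rank at most $p$, where $p\ge1$ need not be known, then a feasible point with objective error at most $\varepsilon$ can be computed with $\tilde O(1)$ eigendecompositions and $\tilde O(p^{\,\omega+1/2}n^\omega)$ further operations. The hidden factors are polynomial in*

$$\log\Big(2n+\frac{\|A\|^2\|E\|^2+\|A^TZE^T\|_F}{\varepsilon}\Big).$$

*Proof.* Case (a), which contains (2), is Corollary 5 with $m=0$, because (3) bounds the objective error. We decrease $\varepsilon$ to $\Lambda/2$ if necessary.

For (b), substitute $X=2Y_{12}$, where $Y_{12}$ is the upper right $n_1\times n_2$ block of $Y\in C$. Then $\|X\|_*\le\operatorname{tr}Y=1$. Conversely, a matrix of rank at most $p$ in the ball, with thin singular value decomposition $X=U\Theta V^T$, comes from

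$$Y=\frac12\begin{pmatrix}U\\V\end{pmatrix}\Theta\begin{pmatrix}U\\V\end{pmatrix}^T+(1-\|X\|_*)\,e_1e_1^T\in C_{p+1}.$$

Padding $2A$ and $E$ with zeros reduces (b) to (a). □

### 3.3 The positive semidefinite Procrustes problem

When a compliance matrix or an inverse Hessian is estimated [18], the solution may have nearly full rank. The symmetric terms in (4) let us treat this case by duality.

**Corollary 8.** *Let $A$ have full column rank $n$ and condition number $\kappa$, and let $X_*$ minimize $f(X):=\frac12\|AX-Z\|_F^2$ over $X\succeq0$. Let $\varepsilon\in(0,1)$. Suppose that we are given $p\ge1$ such that either $\operatorname{rank}X_*\le p$ or $\operatorname{rank}X_*\ge n-p$. Then a matrix $X\succeq0$ with*

$$\|A(X-X_*)\|_F\le\varepsilon\|Z\|_F$$

*can be computed with $\tilde O(1)$ eigendecompositions of order at most $n+1$ and $\tilde O(p^{\,\omega+1/2}n^\omega)$ further operations. The hidden factors are polynomial in $\log(2n\kappa/\varepsilon)$.*

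*Proof.* The case $Z=0$ is trivial, so scale the data to have $\sigma_{\min}(A)=1$ and $\|Z\|_F=1$. We may take $p\le n$. Put

$$\mathcal LX:=\tfrac12(A^TAX+XA^TA),\qquad G_0:=\tfrac12(A^TZ+Z^TA),\qquad S_*:=\mathcal LX_*-G_0 .$$

Optimality gives $S_*\succeq0$ and $X_*S_*=0$, and so

$$f(X)-f(X_*)=\langle S_*,X-X_*\rangle+\tfrac12\|A(X-X_*)\|_F^2\ge\tfrac12\|A(X-X_*)\|_F^2,\qquad\forall\,X\succeq0. \tag{17}$$

It suffices to reach objective error $\varepsilon^2/2$. We compute one candidate for each of the two cases and keep the one with the smaller value of $f$.

Since $AX_*$ is the projection of $Z$ onto a convex cone, both $AX_*$ and $AX_*-Z$ have Frobenius norm at most one. Hence $\|X_*\|_F\le1$ and $\|S_*\|_F\le\kappa$. Both matrices therefore lie in $\{X\succeq0:\operatorname{tr}X\le\kappa\sqrt n\}$. This set is the image of the spectrahedron of order $n+1$ under the map that extracts the leading block and multiplies it by $\kappa\sqrt n$. A matrix of rank at most $p$ has a preimage of rank at most $p+1$, and Kronecker metrics pull back to Kronecker metrics.

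If $\operatorname{rank}X_*\le p$, Theorem 4 now gives the required candidate.

If $\operatorname{rank}X_*\ge n-p$, then $\operatorname{rank}S_*\le p$. Consider

$$g(S):=\tfrac12\langle S+G_0,\mathcal L^{-1}(S+G_0)\rangle .$$

We have $\nabla g(S_*)=X_*$ and $\mathcal L\succeq I$. For $S\succeq0$ and $\hat X:=\mathcal L^{-1}(S+G_0)$, it follows that

$$g(S)-g(S_*)\ge\tfrac12\langle S-S_*,\mathcal L^{-1}(S-S_*)\rangle\ge\tfrac12\|\hat X-X_*\|_F^2 . \tag{18}$$

Let $m:=\max\{1,\lceil2\log_2\kappa\rceil\}$ and $D=E_0=0$. For $1\le i\le m$, let $E_i$ be $2^{-(i+1)/4}$ times the spectral projector of $A^TA$ for $[0,2^i]$. In an eigenbasis of $A^TA$, both $\mathcal L^{-1}$ and the resulting metric $B$ act by entrywise weights.

Consider an entry associated with the eigenvalues $\mu\ge\mu'$. Its weight in $\mathcal L^{-1}$ is $2/(\mu+\mu')\in[1/\mu,2/\mu]$. Its weight in $B$ is the sum of $2^{-i-1}$ over those $i\in\{1,\dots,m\}$ with $2^i\ge\mu$, which lies in $[1/(4\mu),1/\mu]$. Thus $B\preceq\mathcal L^{-1}\preceq8B$, and Corollary 6 applies to $g$ with $\chi=8$.

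All data are bounded by a polynomial in $n\kappa$. By (18), $O(\log(2n\kappa/\varepsilon))$ outer iterations give $\|\hat X-X_*\|_F\le\varepsilon^2/(4\kappa)$. The positive part $X$ of $\hat X$ satisfies the same bound. By the identity in (17), $f(X)-f(X_*)\le\varepsilon^2/4+\varepsilon^4/32\le\varepsilon^2/2$. □

## 4 Final remark

For Kronecker metrics, the cost of matching the best rank-$p$ point of the spectrahedron is bounded in terms of $n$, $p$, the number of terms and the relative accuracy alone. Poor conditioning of the Newton metric of (2) is therefore not an intrinsic obstacle when the solution has low rank.

These are complexity results in exact arithmetic, and we have not implemented the method. Its logarithmic factors are large and its linear algebra is dense, so first-order methods remain preferable for well-conditioned or very sparse data. When both the rank and the nullity of the solution are proportional to $n$, our bounds do not improve on interior point methods.

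Proposition 1(b) uses the fact that only one term of (4) has two different factors. We do not know whether Theorem 4 holds with two such terms.

## A Auxiliary lemma

A convex barrier $\Psi$ is self-concordant with parameter $\vartheta$ if its derivatives along every line satisfy $|\Psi'''|\le2(\Psi'')^{3/2}$ and $(\Psi')^2\le\vartheta\Psi''$. The second condition is equivalent to the concavity of $e^{-\Psi/\vartheta}$. Sums of such barriers are self-concordant, and their parameters add.

We use the following path-following theorem [14, Chapter 3], [16, Section 2.4]. Let a bounded open convex set have a self-concordant barrier with parameter $\vartheta$. Suppose that the set contains the ball of radius $r$ about a known point and has diameter at most $R$. Then, for $\xi\in(0,1)$, a point of the set at which a given linear function exceeds its infimum by at most $\xi$ times its range can be found in $O(\sqrt\vartheta\log(2\vartheta R/(r\xi)))$ Newton steps.

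**Lemma 9.** *Let $\Omega\ge2$ be a known upper bound for every $\operatorname{tr}\Sigma_j^+$ and for $|\psi|$ on the feasible set of (13). A feasible point with $\hat\Phi\le\inf\hat\Phi+\eta$ can be found in $O(\sqrt{Js}\,\log(Jn\Omega/\eta))$ Newton steps in $O(Jns)$ variables. Given the coefficients of $\psi$, each step costs $O((Jns)^\omega)$ operations.*

*Proof.* We first give two barriers for a single index $j$, which we omit from the notation. Both follow constructions in [14, Chapter 5].

The first is $\Psi_1:=-\log\det(S-S^2-H^TH)$. By the Schur complement formula,

$$\Psi_1=-\log\det\begin{pmatrix}S&S&H^T\\S&I&0\\H&0&I\end{pmatrix}.$$

As an affine restriction of $-\log\det$, it satisfies the third-derivative inequality. The function $\det(S-S^2-H^TH)^{1/s}$ is concave, because $\det^{1/s}$ is concave and monotone and its argument is matrix concave. So $\Psi_1$ has parameter $s$.

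Next, let $\phi(S,H):=\langle\Sigma^+,HS^{-1}H^T\rangle$ and $\Psi_2:=-\log(t-\phi)-\log\det S$. For a direction $(\dot S,\dot H,\dot t)$, put

$$M:=\dot H-HS^{-1}\dot S,\qquad z:=\|S^{-1/2}\dot SS^{-1/2}\|_F .$$

Since $H+\alpha\dot H=HS^{-1}(S+\alpha\dot S)+\alpha M$, the function $\phi(S+\alpha\dot S,H+\alpha\dot H)$ is an affine function of $\alpha$ plus

$$\alpha^2\big\langle\Sigma^+,M(S+\alpha\dot S)^{-1}M^T\big\rangle .$$

Hence $\phi''\ge0$ and $|\phi'''|\le3z\phi''$. With $x:=|\dot t-\phi'|/(t-\phi)$ and $y^2:=\phi''/(t-\phi)$, we obtain $\Psi_2''=x^2+y^2+z^2$ and

$$|\Psi_2'''|\le2x^3+3xy^2+3zy^2+2z^3=(x+z)\big(3\Psi_2''-(x+z)^2\big)\le2(\Psi_2'')^{3/2}.$$

Also $(\Psi_2')^2\le(x+\sqrt s\,z)^2\le(s+1)\Psi_2''$. So $\Psi_2$ is self-concordant with parameter $s+1$.

Now minimize $t_0+\sum_jt_j$ subject to the constraints of (13) and

$$\psi<t_0<\Omega+2,\qquad\phi_j<t_j<\Omega+2 .$$

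On the feasible set of (13), the first summand of (15) is at most $I$, so $0\le\phi_j\le\operatorname{tr}\Sigma_j^+\le\Omega$. The infimum is therefore unchanged. As barrier, take the sum of $\Psi_1$ and $\Psi_2$ over all $j$, of $-\log(t_0-\psi)$, and of the logarithmic barriers for the upper bounds. Its parameter is $J(2s+2)+2$.

The constraint in (13) is equivalent to $(S_j-I/2)^2+H_j^TH_j\prec I/4$. Consequently, the domain contains the ball of radius $1/4$ about the point with $S_j=I/2$, $H_j=0$ and $t_0=t_j=\Omega+1$. Its diameter is $O(J(n+\Omega))$, and the range of the objective is $O(J\Omega)$. The path-following theorem gives the stated number of steps.

Finally, the gradient and Hessian of the barrier are assembled from $O(J)$ Kronecker products, ordinary products and inverses of matrices of order $O(ns)$, together with the derivatives of $\psi$. Assembling and solving one Newton system thus costs $O((Jns)^\omega)$ operations. □
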